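\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algorithmic,xspace}

\newcommand{\LTL}{{\sc ltl}\xspace}
\newcommand{\LTLf}{{\sc ltl}$_f$\xspace}
\newcommand{\Env}{\mathsf{Env}}
\newcommand{\Task}{\mathsf{Task}}
\newcommand{\Poss}{\mathsf{Poss}}
\newcommand{\Good}{\mathsf{Good}}
\newcommand{\Bad}{\mathsf{Bad}}
\newcommand{\play}{\mathsf{play}}
\newcommand{\true}{\mathit{true}}
\newcommand{\loc}{\mathit{loc}}
\newcommand{\diff}{\mathit{diff}}
\newcommand{\clm}{\mathit{clm}}
\newcommand{\last}{\mathit{last}}
\newcommand{\same}{\mathit{same}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{\LTLf Synthesis Under Specifications of Partially Informed Environments:\\ Exact Complexity and a Best-Effort Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{\LTLf Synthesis with Partially Informed Environments}
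\institute{}
\maketitle

\begin{abstract}
An environment specification stands for the set of environment strategies that enforce it. We study \LTLf synthesis under such specifications, for reachability and safety properties, when the environment, and possibly the agent, is partially informed. Strategies are deterministic. Each player sees the current round through a memoryless sensor and remembers all it has seen. Enforcing a task is then 2EXPTIME-, 3EXPTIME- or 4EXPTIME-complete, depending on the form of the specification and on whether the agent is fully informed. Our main result is a dichotomy for best-effort synthesis. A \emph{covert probe} is a choice by which the agent changes what it learns about the environment's move without the environment being able to tell. If the sensors have no covert probe, the existence of a best-effort strategy is decidable (5EXPTIME-complete when the sensors are part of the input), and finite-state strategies suffice. For every fixed choice of sensors with a covert probe it is $\Sigma^1_2$-complete, already for reachability tasks and no environment specification.
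\end{abstract}

\section{Introduction}

In synthesis under environment specifications, the agent is told that its environment follows some strategy enforcing a property $\Env$, and it must achieve a property $\Task$ against every such strategy~\cite{AGMR19}. Aminof, De Giacomo, Di Stasio, Francon, Rubin and Zhu~\cite{Source} solve this problem when both properties are built from
\[
\exists\varphi \ \text{(some prefix satisfies $\varphi$)} \quad\text{and}\quad \forall\varphi \ \text{(every prefix satisfies $\varphi$)},
\]
with $\varphi$ in \LTLf. All their cases are 2EXPTIME-complete. As next steps they name Boolean combinations, which have since been handled~\cite{ADRV25,DHHP26}, and \emph{best-effort} synthesis, which asks for a strategy that succeeds against a maximal set of environment strategies.

Two facts support this line of work. Synthesis under $\Env$ reduces to synthesis for $\Env\to\Task$~\cite{AGMR19}. Best-effort strategies always exist, and for \LTL and \LTLf they are no harder to compute than enforcing ones~\cite{Ber07,ADR21}. Both facts are proved for perfect information. Yet an environment that follows a strategy is typically another program or a person, with sensors of its own.

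This matters even in a single round. Let $y$ mean that the agent crosses the road behind a blind corner, and let $x$ mean that a driver slows down. Take $\Env=(y\to x)$ and $\Task=(x\land\lnot y)$. A driver who cannot see $y$ can enforce $\Env$ only by slowing down, so the agent achieves $\Task$ by waiting. However, $\Env\to\Task$ is not realizable.

In this paper, we determine what becomes of the two facts when both players have arbitrary memoryless sensors, perfect recall and deterministic strategies.

Enforcing a task remains decidable for all sensors. A reachability part in $\Env$ costs one extra exponential, and partial information of the agent costs another. The resulting bounds, from 2EXPTIME to 4EXPTIME, are tight. By the time hierarchy theorem, no polynomial-time reduction to \LTL synthesis can therefore take the place of $\Env\to\Task$.

For best-effort synthesis we classify all memoryless sensors. The existence of a best-effort strategy is decidable if and only if the sensors have no \emph{covert probe}, a pattern formed by two moves of each player. The decidable side is 5EXPTIME-complete when the sensors are part of the input. Every case on the other side is $\Sigma^1_2$-complete, and so lies outside the arithmetical hierarchy. For instance, suppose each player has one variable and the environment sees nothing. The problem is decidable if the agent always sees $x$, and also if it never does. It is $\Sigma^1_2$-complete if the agent sees $y\land x$.

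Partial information on the agent's side is classical~\cite{Rei84,KV00,DV16}. With two partially informed players, Nash equilibria and rational synthesis are decidable~\cite{GPW18,FGR18}. Strategy Logic is decidable on hierarchical instances, where inner quantifiers range over better informed strategies~\cite{BMMRV21}. We assume no order between the players' sensors. Damm and Finkbeiner~\cite{DF14} compare strategies on fixed input sequences, but ask for a greatest strategy instead of a maximal one. The closest work is by Brenguier, Pauly, Raskin and Sankur~\cite{BPRS17}. They show that under imperfect information admissible (that is, best-effort) strategies are guaranteed to exist for closed objectives but not in general, and they study related decision problems. We know of no earlier criterion for the decidability of the existence problem, and of no determination of its degree. Our criterion plays the role that information forks play in distributed synthesis~\cite{PR90,FS05}, although only one agent is synthesized here. The difference in information is between a strategy and its competitors.

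\section{Preliminaries}

\paragraph{Traces and formulas.}
Let $\Y$ and $\X$ be the variables of the agent and of the environment. We write letters of $\Sigma=2^\Y\times2^\X$ as $(y,x)$. For a trace $\pi=(y_0,x_0)(y_1,x_1)\cdots$, let $\pi_{<t}$ consist of its first $t$ letters. \LTLf has the operators next ($\bigcirc$) and until ($\mathcal U$), with the derived $\Diamond$ and $\Box$, and is interpreted on finite non-empty traces. An infinite trace is in $\exists\varphi$ (resp.\ $\forall\varphi$) if some (resp.\ every) non-empty finite prefix satisfies $\varphi$.

\begin{theorem}[\cite{DV13,DV15}]\label{thm:ltlf}
An \LTLf formula can be translated into an NFA in exponential time and into a DFA in doubly exponential time. A first-order sentence over finite non-empty words can be effectively translated into \LTLf.
\end{theorem}

\paragraph{Automata on infinite words.}
A deterministic B\"uchi automaton is \emph{weak} if each strongly connected component is wholly accepting or wholly rejecting. Weak automata can also be read as co-B\"uchi automata, and the product construction closes them under Boolean operations. A nondeterministic co-B\"uchi automaton with $N$ states has a deterministic equivalent with $3^N$ states~\cite{MH84}. B\"uchi games are solvable in polynomial time, with positional strategies~\cite{GTW02}.

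\paragraph{Automata on infinite trees.}
Alternating parity tree automata are closed under complement and intersection with linear blow-up. Such an automaton with $N$ states has a nondeterministic equivalent with $2^{\mathrm{poly}(N)}$ states and $\mathrm{poly}(N)$ priorities~\cite{MS95}. Nondeterministic automata are closed under projection without blow-up. Their emptiness is decidable in time $s^{O(k)}$ for size $s$ and $k$ priorities, and in the non-empty case the test returns an accepted tree generated by a finite transducer~\cite{GTW02}.

\paragraph{The class $\Sigma^1_2$.}
A set $S\subseteq\mathbb N$ is $\Sigma^1_2$ if it is defined by an existential and then a universal set quantifier in front of an arithmetical formula. By Kleene's normal form~\cite{Rog67}, there is then a decidable predicate $R$ such that $k\in S$ iff
\begin{equation}\label{eq:kleene}
\exists\alpha\in\{0,1\}^\omega\ \ \forall\beta\in\{0,1\}^\omega\text{ with infinitely many 1s}\ \ \exists t\ge1:\ R(k,\alpha_{<t},\beta_{<t}).
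\end{equation}
Here $\beta=0^{g(0)}10^{g(1)}1\cdots$ codes the usual function variable $g$.

\section{Problem Description}

\paragraph{Sensors.}
\emph{Sensors} are a triple $(p,e,o)$ of functions, with $p$ defined on $2^\Y$ and $e,o$ defined on $\Sigma$. Each is given by a list of propositional formulas and returns their truth values. In a round, the agent picks $y$. The environment sees the \emph{preview} $p(y)$ and picks $x$. Then the environment receives $e(y,x)$, and the agent receives the \emph{signal} $o(y,x)$. Let $O$ be the set of signals. The environment's \emph{view} of the round is
\[
v(y,x)=(p(y),\,x,\,e(y,x)).
\]
We apply $v$ and $o$ to traces letter by letter.

The agent is \emph{fully informed} if $o(y,\cdot)$ is injective for every $y$. \emph{Hiding sensors} show each player a fixed subset of the other's variables: $p(y)=y\cap\Y'$, $e$ is constant, and $o(y,x)=x\cap\X'$. The setting of~\cite{Source} is the case $\Y'=\Y$, $\X'=\X$.

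\begin{definition}[Covert probe]
A \emph{covert probe} consists of agent moves $y,y'$ and environment moves $x,x'$ such that
\begin{gather*}
v(y,x)=v(y',x),\qquad v(y,x')=v(y',x'),\\
o(y,x)\ne o(y,x'),\qquad o(y',x)=o(y',x').
\end{gather*}
\end{definition}

In words, $y$ tells $x$ from $x'$, the move $y'$ does not, and an environment playing $x$ or $x'$ cannot tell $y$ from $y'$. Hiding sensors have no covert probe. Neither do sensors under which one of the players sees all moves.

\paragraph{Strategies.}
An agent strategy is a function $\sigma:O^*\to2^\Y$. An environment strategy $\tau$ maps a finite sequence of views and a preview to a move in $2^\X$. A trace $\pi$ \emph{follows} $\sigma$ if $y_t=\sigma(o(\pi_{<t}))$ for all $t$. It follows $\tau$ if $x_t=\tau(v(\pi_{<t}),p(y_t))$ for all $t$. The unique trace following both is $\play(\sigma,\tau)$.

We call $\tau$ \emph{legal} if every trace following it is in $\Env$. Equivalently, $\play(\sigma,\tau)\in\Env$ for all $\sigma$. As in~\cite{AGMR19,Source}, a legal strategy is required to exist, and our constructions check this.

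\begin{definition}[Enforcing and best-effort strategies]
A strategy $\sigma$ \emph{enforces $\Task$ under $\Env$} if $\play(\sigma,\tau)\in\Task$ for all legal $\tau$. Write $\sigma'\ge\sigma$ if, for all legal $\tau$, $\play(\sigma,\tau)\in\Task$ implies $\play(\sigma',\tau)\in\Task$. Write $\sigma'>\sigma$ if moreover $\sigma\not\ge\sigma'$. A strategy $\sigma$ is \emph{best-effort} if there is no $\sigma'>\sigma$.

\emph{Realizability} asks whether an enforcing strategy exists. \emph{Best-effort realizability} asks whether a best-effort strategy exists.
\end{definition}

Unless stated otherwise, each of $\Env$ and $\Task$ has one of the forms $\exists\varphi$, $\forall\varphi$, $\exists\varphi_1\land\forall\varphi_2$. This includes $\Env=\true$. Table~\ref{tab:results} summarizes the two main theorems.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Strategy & $\Env$ & Sensors & Complete for\\
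\hline
enforcing & $\forall\varphi$ & agent fully informed & 2EXPTIME\\
enforcing & $\exists\varphi$ or $\exists\varphi_1\land\forall\varphi_2$ & agent fully informed & 3EXPTIME\\
enforcing & $\forall\varphi$ & arbitrary & 3EXPTIME\\
enforcing & $\exists\varphi$ or $\exists\varphi_1\land\forall\varphi_2$ & arbitrary & 4EXPTIME\\
\hline
best-effort & $\exists\varphi$ or $\exists\varphi_1\land\forall\varphi_2$ & no covert probe & 5EXPTIME\\
best-effort & any & fixed, with a covert probe & $\Sigma^1_2$\\
\hline
\end{tabular}
\vspace{0.3cm}
\caption{Sensors are part of the input except in the last row. In the last two rows, $\Task$ has a reachability part.}\label{tab:results}
\end{table}

\begin{theorem}\label{thm:enforce}
For each of the three forms of $\Task$, realizability has the complexity shown in the first four rows of Table~\ref{tab:results}. The lower bounds hold for hiding sensors.
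\end{theorem}

\begin{theorem}[Dichotomy]\label{thm:main}
For fixed sensors, best-effort realizability is decidable iff they have no covert probe. More precisely:
\begin{enumerate}
\item[(a)] For sensors without a covert probe, given as part of the input, it is 5EXPTIME-complete. If a best-effort strategy exists, a finite-state one can be computed. Hardness holds for hiding sensors, $\Env=\exists\varphi_1$ and $\Task=\exists\varphi_2$.
\item[(b)] For all fixed sensors with a covert probe, it is $\Sigma^1_2$-complete under many-one reductions, and the existence of a finite-state best-effort strategy is undecidable. Both lower bounds hold for $\Env=\true$ and $\Task=\exists\varphi$.
\end{enumerate}
\end{theorem}

Sections~\ref{sec:enforce} and~\ref{sec:noprobe} give the algorithms. Section~\ref{sec:probe} proves part (b), and Section~\ref{sec:lower} proves the remaining lower bounds.

\section{Building Blocks for the Algorithms}

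We first replace quantification over legal strategies by quantification over traces.

\paragraph{The view game.}
Let $K$ be the set of infinite sequences of views $w$ such that every trace $\pi$ with $v(\pi)=w$ is in $\Env$. Consider the following game of perfect information. In each round an opponent picks a preview $c$, the environment picks $x$, and the opponent picks a view $v(y,x)$ with $p(y)=c$. The environment wins if the sequence of views is in $K$.

Whether a trace follows $\tau$ depends only on its views. Hence $\tau$ is legal iff it wins this game. Call a finite sequence of views \emph{viable} if the environment can win the game from it. The empty sequence is viable, since a legal strategy exists.

\paragraph{Possible traces.}
Let $\Poss$ be the set of traces $\pi$ such that
\begin{enumerate}
\item[(i)] $v(\pi)\in K$, and
\item[(ii)] $v(\pi_{<t})\,v(y,x_t)$ is viable for all $t$ and all $y$ with $p(y)=p(y_t)$.
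\end{enumerate}
The \emph{situation} of $\pi$ in round $t$ is $(v(\pi_{<t}),p(y_t))$. Traces $\pi,\pi'$ are \emph{compatible} if $x_t=x'_t$ whenever they have the same situation in round $t$. The next proof uses a device familiar from equilibrium constructions, e.g.~\cite{GPW18,FGR18}: follow a prescribed play, and switch to a winning strategy upon a deviation.

\begin{lemma}\label{lem:pairs}
Two traces follow a common legal strategy iff both are in $\Poss$ and they are compatible.
\end{lemma}
\begin{proof}
Suppose both follow a legal $\tau$. They are compatible because $\tau$ is a function of the situation. Conditions (i) and (ii) hold because all the view sequences they mention follow $\tau$, which wins the view game.

Conversely, let $\pi,\pi'\in\Poss$ be compatible. In the situations of $\pi$ and $\pi'$, let $\tau$ move as these traces do. This is well defined by compatibility. Suppose a play reaches, for the first time, a situation $(w,c)$ belonging to neither trace. Then $w$ is empty or viable by (ii), and no later situation belongs to either trace. From there on, let $\tau$ use a strategy that wins from $w$. Every play that reaches such a situation is won. Every other play has the view sequence $v(\pi)$ or $v(\pi')$, and is won by (i). So $\tau$ is legal. \qed
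\end{proof}

Let $\Good=\Poss\cap\Task$ and $\Bad=\Poss\setminus\Task$. Since every trace is compatible with itself, we obtain:

\begin{corollary}\label{cor:traces}
A strategy $\sigma$ enforces $\Task$ under $\Env$ iff no trace in $\Bad$ follows it. Moreover, $\sigma'\not\ge\sigma$ iff there are compatible traces $\pi\in\Good$ following $\sigma$ and $\pi'\in\Bad$ following $\sigma'$.
\end{corollary}

\paragraph{Automata for $\Good$ and $\Bad$.}
We write $\textsc{Outcomes}(\Env,\Task)$ for the following construction.

\begin{lemma}\label{lem:automata}
Deterministic weak automata $\A_G$ and $\A_B$ for $\Good$ and $\Bad$ can be built in triply exponential time, and in doubly exponential time if $\Env=\forall\varphi$.
\end{lemma}
\begin{proof}
For $\Env=\forall\varphi$, take an NFA for $\lnot\varphi$, replace each letter by its view, and apply the subset construction. A sequence is in $K$ iff no non-empty prefix leads to a subset containing a final state. This automaton is doubly exponential.

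For $\Env=\exists\varphi$, take a DFA for $\varphi$. After reading views $w$, store the set of states reached by those traces with view sequence $w$ that have no prefix satisfying $\varphi$. By K\"onig's lemma, a sequence is in $K$ iff this set eventually becomes empty. This automaton is triply exponential.

For a conjunction, $K$ is the intersection of the two sets. In all cases we get a deterministic weak automaton for $K$. Viability depends only on its state, and is computed by solving a B\"uchi game. Hence (ii) can be checked on each transition. A product with the doubly exponential weak automaton for $\Task$ finishes the construction. \qed
\end{proof}

\section{Enforcing Strategies, Arbitrary Sensors}\label{sec:enforce}

Algorithm~\ref{alg:enforce} computes an enforcing strategy. Intuitively, the agent must make sure that its own moves and signals cannot be explained by a trace in $\Bad$.

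\begin{algorithm}[ht]
\caption{Enforcing $\Task$ under $\Env$}\label{alg:enforce}
\begin{algorithmic}[1]
\REQUIRE $\Env$, $\Task$, sensors $(p,e,o)$
\ENSURE a finite-state strategy enforcing $\Task$ under $\Env$
\STATE $(\A_G,\A_B)=\textsc{Outcomes}(\Env,\Task)$
\STATE Replace each letter $(y,x)$ of $\A_B$ by $(y,o(y,x))$, giving a co-B\"uchi automaton $\A$
\STATE \textbf{if} the agent is not fully informed \textbf{then} determinize $\A$
\STATE Solve the game in which the agent picks $y$, an opponent picks a signal of the form $o(y,x)$, and the agent wins if $\A$ rejects
\RETURN a winning agent strategy, or ``Unrealizable'' if there is none
\end{algorithmic}
\end{algorithm}

\begin{theorem}
Algorithm~\ref{alg:enforce} is correct and meets the upper bounds of Theorem~\ref{thm:enforce}.
\end{theorem}
\begin{proof}
Whether a trace follows $\sigma$ depends only on its agent moves and signals. So $\sigma$ wins the game in Line~4 iff no trace in $\Bad$ follows it, and Corollary~\ref{cor:traces} applies. If the agent is fully informed, Line~2 preserves determinism. Otherwise Line~3 adds one exponential to the bounds of Lemma~\ref{lem:automata}. Line~4 solves a B\"uchi game. \qed
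\end{proof}

\section{Best-Effort Strategies, No Covert Probe}\label{sec:noprobe}

A strategy $\sigma$ is a labelled tree with nodes $O^*$. To compare it with $\sigma'$, we must follow two traces together for as long as the environment cannot tell them apart. The two traces may produce different signals, and then they lie on different branches, which a tree automaton cannot synchronize. Without a covert probe, the tree of $\sigma'$ can be rearranged so that they lie on the same branch. The rearrangement depends on both strategies.

\paragraph{Aligning two strategies.}
Fix $y,y'$ and consider the moves $x$ with $v(y,x)=v(y',x)$. Since there is no covert probe, any two such moves $x,x'$ satisfy
\[
o(y,x)=o(y,x')\iff o(y',x)=o(y',x').
\]
So $o(y,x)\mapsto o(y',x)$ is a partial injection of $O$. Extend it to a permutation $\theta_{y,y'}$ of $O$. Then
\begin{equation}\label{eq:theta}
v(y,x)=v(y',x)\quad\text{implies}\quad\theta_{y,y'}^{-1}(o(y',x))=o(y,x).
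\end{equation}
Given trees $\sigma,\rho:O^*\to2^\Y$, define
\[
h(\epsilon)=\epsilon,\qquad h(wd)=h(w)\,\theta_{\sigma(w),\rho(w)}(d).
\]
The map $h$ is a bijection of $O^*$ preserving lengths and prefixes. Let $\sigma_\rho=\rho\circ h^{-1}$.

\begin{lemma}\label{lem:align}
Fix $\sigma$. Every agent strategy equals $\sigma_\rho$ for some $\rho$. A trace $\pi'$ follows $\sigma_\rho$ iff $y'_t=\rho(w_t)$ for all $t$, where $w_0=\epsilon$ and $w_{t+1}=w_t\,\theta^{-1}_{\sigma(w_t),\rho(w_t)}(o(y'_t,x'_t))$.
\end{lemma}
\begin{proof}
The value $h(w)$ depends on $\rho$ only at proper prefixes of $w$. Given $\sigma'$, we can therefore define $\rho(w)=\sigma'(h(w))$ by induction on $|w|$, and then $\sigma'=\sigma_\rho$. For the second claim, induction gives $h(w_t)=o(\pi'_{<t})$. \qed
\end{proof}

\paragraph{An automaton for pairs of traces.}
Given deterministic weak automata $\A,\A'$, we define an alternating B\"uchi automaton $\textsc{Pair}(\A,\A')$ on trees $(\sigma,\rho)$. Its copies are of three kinds. At a node labelled $(y,y')$ they act as follows.
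\begin{itemize}
\item A \emph{left} copy holds a state of $\A$. It guesses $x$, feeds $(y,x)$ to $\A$, and moves in direction $o(y,x)$.
\item A \emph{right} copy holds a state of $\A'$. It guesses $x'$, feeds $(y',x')$ to $\A'$, and moves in direction $\theta^{-1}_{y,y'}(o(y',x'))$.
\item A \emph{joint} copy holds a state of each automaton. It guesses $x$ and $x'$, with $x=x'$ if $p(y)=p(y')$, and updates both states. If $v(y,x)=v(y',x')$, the two directions above coincide by~\eqref{eq:theta}, and it moves there as a joint copy. Otherwise it sends a left and a right copy in their respective directions.
\end{itemize}
The automaton starts with one joint copy in the initial states. A copy is accepting when all the states it holds are accepting.

\begin{lemma}\label{lem:pair}
$\textsc{Pair}(\A,\A')$ accepts $(\sigma,\rho)$ iff there are compatible traces $\pi,\pi'$ that follow $\sigma,\sigma_\rho$ and are accepted by $\A,\A'$, respectively.
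\end{lemma}
\begin{proof}
By Lemma~\ref{lem:align}, a run amounts to a choice of traces following $\sigma$ and $\sigma_\rho$. The copy in round $t$ is joint exactly when their views agree before round $t$. So the restriction on the guesses is exactly compatibility. As $\A$ and $\A'$ are weak, the run is accepting iff both traces are accepted. \qed
\end{proof}

\begin{algorithm}[ht]
\caption{Best-effort for $\Task$ under $\Env$, no covert probe}\label{alg:best}
\begin{algorithmic}[1]
\REQUIRE $\Env$, $\Task$, sensors without a covert probe
\ENSURE a finite-state best-effort strategy
\STATE $(\A_G,\A_B)=\textsc{Outcomes}(\Env,\Task)$
\STATE Let $\mathcal C$ be the intersection of $\textsc{Pair}(\A_B,\A_G)$ with the complement of $\textsc{Pair}(\A_G,\A_B)$
\STATE Make $\mathcal C$ nondeterministic and project away $\rho$, giving $\mathcal D$
\STATE Complement $\mathcal D$ and make the result nondeterministic, giving $\mathcal M$
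\RETURN a finite-state tree accepted by $\mathcal M$, or ``None exists'' if $\mathcal M$ is empty
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:best}
For sensors without a covert probe, the automaton $\mathcal M$ of Algorithm~\ref{alg:best} accepts exactly the best-effort strategies. The algorithm runs in 5-fold exponential time.
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:traces} and Lemma~\ref{lem:pair}, $\mathcal C$ accepts $(\sigma,\rho)$ iff $\sigma_\rho>\sigma$. By Lemma~\ref{lem:align}, $\mathcal D$ accepts $\sigma$ iff $\sigma'>\sigma$ for some $\sigma'$. Let $N$ be a triply exponential bound on the sizes of $\A_G$, $\A_B$ and $\Sigma$. Then $\mathcal C$ has $\mathrm{poly}(N)$ states and $\mathcal D$ has $2^{\mathrm{poly}(N)}$ states. Lines 4 and 5 take time $2^{2^{\mathrm{poly}(N)}}$. \qed
\end{proof}

\begin{remark}
Decidability extends to all $\omega$-regular $\Env$ and $\Task$, in particular to Boolean combinations of properties $\exists\varphi$. Indeed, $K$ is then $\omega$-regular and viability is decided by a parity game, so $\Good$ and $\Bad$ have nondeterministic B\"uchi automata. $\textsc{Pair}$ can guess their runs, using the usual B\"uchi product in joint copies. Intersecting automata $\mathcal M$ also decides whether one strategy is best-effort for several specifications, a problem solved for perfect information in~\cite{ADLMR21}.
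\end{remark}

\begin{remark}\label{rem:safety}
For $\Task=\forall\varphi$, best-effort strategies exist for all sensors, as for the closed objectives of~\cite{BPRS17}. The strategies succeeding against a given $\tau$ form a closed subset of a compact space. So every $\ge$-chain has an upper bound, and Zorn's lemma applies. Without a covert probe, Theorem~\ref{thm:best} then always yields a finite-state one.
\end{remark}

\section{Best-Effort Strategies, Covert Probe}\label{sec:probe}

This section proves Theorem~\ref{thm:main}(b). Intuitively, a strategy that uses the probe labels a tree. A strategy that does not use it behaves alike on all branches, so it can make one assertion about several nodes of that tree. This is the effect that makes monadic logic on trees undecidable once levels can be compared~\cite{LS87}. We design a task in which a true assertion of a defect dominates the labelling, and in which every assertion can itself be improved. Only labellings without defects are then best-effort.

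\paragraph{Labelling problems.}
An instance consists of a finite alphabet $U\supseteq\{0,1\}$ and a set of \emph{forbidden triples} $((u_1,c_1),(u_2,c_2),(u_3,c_3))$, with $u_j\in U^+$ and $c_j\in\{0,1\}$. The \emph{code} of a triple has $u_1,u_2,u_3$ left-aligned on three tracks, padded with blanks to length $1+\max_j|u_j|$, with $(c_1,c_2,c_3)$ attached to every letter. No code is a proper prefix of another. The codes of the forbidden triples are given by a first-order sentence. A function $f:U^+\to\{0,1\}$ is a \emph{solution} if
\begin{enumerate}
\item[(S1)] no forbidden triple has $f(u_j)=c_j$ for all $j$, and
\item[(S2)] every $\beta\in\{0,1\}^\omega$ with infinitely many 1s has a prefix $u$ with $f(u)=1$.
\end{enumerate}

\begin{lemma}\label{lem:label}
(a) The existence of a solution is $\Sigma^1_2$-hard. (b) From a Turing machine one can compute an instance that has a solution with $f^{-1}(1)$ regular if the machine halts, and has no solution otherwise.
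\end{lemma}
\begin{proof}
(a) Fix $k$ in~\eqref{eq:kleene}. Take a deterministic one-tape machine that always halts and decides $R(k,a,b)$ for $|a|=|b|$. Its initial configuration $I(a,b)$ has $a$ and $b$ on parallel tracks. Let $U$ consist of $0,1$, copies $\hat0,\hat1$, and separate letters for writing configurations. Below, $a$ ranges over $\{\hat0,\hat1\}^+$, $b$ over $\{0,1\}^+$, and $C,C'$ over configurations. We require:
\begin{enumerate}
\item $f(\hat0)+f(\hat1)=1$, and $f(a\hat0)+f(a\hat1)=f(a)$;
\item $f(C)=f(C')$ if $C'$ is the successor of $C$, and $f(C)=0$ if $C$ is rejecting;
\item if $|a|=|b|$ and $f(a)=f(b)=1$, then $f(I(a,b))=1$.
\end{enumerate}
Each requirement concerns at most three words, which are related in a first-order way when written on parallel tracks. So the violations form a set of forbidden triples, where a word is repeated if fewer than three are involved.

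Let $f$ be a solution. By requirement 1, the words $a$ with $f(a)=1$ are the prefixes of a single sequence $\alpha$. By requirements 2 and 3, $f(b)=1$ implies $R(k,\alpha_{<|b|},b)$. Now (S2) gives~\eqref{eq:kleene}. Conversely, let $\alpha$ witness~\eqref{eq:kleene}. Put $f=1$ exactly on the hatted prefixes of $\alpha$, on the configurations from which the machine accepts, and on the words $b$ with $R(k,\alpha_{<|b|},b)$. This is a solution.

(b) By adding a step counter, assume that the machine uses unbounded space unless it halts. Require that $f=1$ on the initial configuration, that the value 1 passes to successors, and that $f(C)=f(b)=1$ never holds with $|C|\ge|b|$. In a solution, some prefix of $1^\omega$ has value 1, so the machine halts. If it halts, put $f=1$ exactly on its finitely many configurations and on all binary words longer than each of them. \qed
\end{proof}

\paragraph{The testing game.}
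Fix an instance. By adding unused letters, assume that $|U|$ is a power of two. In the following auxiliary game, the environment is a fixed infinite sequence.

The agent first chooses one of three modes, \emph{label}, \emph{branch} or \emph{triple}. In step $i$, the environment supplies a letter $u_i\in U$ and a secret letter. The agent sees $u_i$ in label mode, and sees nothing in the other modes. It then outputs a letter. Its strategies are read as follows.
\begin{itemize}
\item In label mode, the output in step $i$ is a bit $f(u_0\cdots u_i)$. So the strategy is a function $f:U^+\to\{0,1\}$.
\item In branch mode, the outputs spell a sequence $\beta\in\{0,1\}^\omega$.
\item In triple mode, the outputs spell a sequence of code letters. The strategy \emph{names} a triple if this sequence begins with its code.
\end{itemize}
In the last two modes each output has one extra bit. Let $s\in\mathbb N\cup\{\infty\}$ be the first step in which this bit is 1.

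A secret letter is either ``continue'' or a pair $(\kappa,c)\in\{1,2,3\}\times\{0,1\}$. If no pair occurs, the agent loses. Otherwise let the first pair $(\kappa,c)$ occur in step $t$, and let $u=u_0\cdots u_t$. We call $(\kappa,u,c)$ the \emph{test}. The agent wins under the following conditions.

\begin{center}
\begin{tabular}{|l|p{5.2cm}|l|l|}
\hline
Mode & $\kappa=1$ & $\kappa=2$ & $\kappa=3$\\
\hline
label & $f(u)=c$ & always & never\\
branch & $c=0$, or $u$ is not a prefix of $\beta$ & $\exists i\ge t:\beta_i=1$ & $t\le s<\infty$\\
triple & it names a forbidden triple that does not contain $(u,1-c)$ & always & $t\le s<\infty$\\
\hline
\end{tabular}
\end{center}

Every win is witnessed by a finite prefix of the play, and the witnessing prefixes are first-order definable. Call a strategy \emph{maximal} if the set of tests it wins is maximal under inclusion.

\begin{lemma}\label{lem:test}
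The maximal strategies are exactly the label strategies $f$ that are solutions.
\end{lemma}
\begin{proof}
No branch or triple strategy is maximal. Increasing a finite $s$, or replacing $s=\infty$ by $0$, wins one more value of $t$ for $\kappa=3$ and loses nothing. Distinct label strategies are incomparable, by the tests with $\kappa=1$.

Fix $f$. A branch strategy wins all tests won by $f$ iff $\beta$ has infinitely many 1s (by $\kappa=2$) and no prefix of $\beta$ has value 1 (by $\kappa=1$). Such a $\beta$ exists iff (S2) fails. A triple strategy wins all tests won by $f$ iff it names a forbidden triple containing no pair $(u,1-f(u))$. Such a triple exists iff (S1) fails. In both cases, choosing $s$ finite makes the inclusion strict. \qed
\end{proof}

\paragraph{Playing the testing game through a probe.}
Fix sensors with a covert probe, and rename its moves $y,y',x,x'$ as $\mathsf{look},\mathsf{skip},x^0,x^1$. The definition implies $\mathsf{look}\ne\mathsf{skip}$ and $x^0\ne x^1$.

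Code the modes and the letters of the testing game by bit strings of fixed lengths, so that every string codes something and the coding of $U$ is bijective. The following \emph{protocol} prescribes the allowed moves in five sorts of round.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Round & Agent & Environment\\
\hline
marker & $\mathsf{skip}$ & $x^1$\\
filler & $\mathsf{skip}$ & $x^0$\\
input & $\mathsf{look}$ in label mode, else $\mathsf{skip}$ & $x^0$ or $x^1$ (a bit of $u_i$)\\
secret & $\mathsf{skip}$ & $x^0$ or $x^1$ (a secret bit)\\
output & $\mathsf{look}$ or $\mathsf{skip}$ (an output bit) & $x^0$\\
\hline
\end{tabular}
\end{center}

The protocol starts with two output rounds that give the mode. Each step of the testing game then takes one \emph{frame}. A frame has two marker rounds, followed by the input rounds, the secret rounds and the output rounds, with a filler before and after each of these.

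While the protocol is respected, $x^1x^1$ occurs exactly at the starts of frames. So the sort of a round is determined by a bounded number of preceding letters, and the prefixes respecting the protocol are first-order definable. By Theorem~\ref{thm:ltlf}, we can compute an \LTLf formula $\varphi$ that holds on a finite trace iff the agent has never broken the protocol and
\begin{itemize}
\item either the environment breaks it, for the first time, in the last round,
\item or the environment has never broken it, and the completed frames witness a win in the testing game.
\end{itemize}

\begin{lemma}\label{lem:simulate}
For $\Env=\true$ and $\Task=\exists\varphi$, a best-effort strategy exists iff the instance has a solution. A solution with $f^{-1}(1)$ regular gives a finite-state best-effort strategy.
\end{lemma}
\begin{proof}
Call $\sigma$ \emph{obedient} if it never breaks the protocol. The allowed agent moves depend only on the round number and the mode. So any $\sigma$ can be turned into an obedient $\sigma^\circ$, which copies $\sigma$ until it is about to break the protocol. A prefix satisfying $\varphi$ contains no violation by the agent, and hence $\sigma^\circ\ge\sigma$. Thus an obedient strategy that is undominated among the obedient ones is best-effort. Also, if $\sigma$ is best-effort then so is $\sigma^\circ$. It therefore suffices to compare obedient strategies.

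Given $\tau$, let $\xi$ be its sequence of moves against the agent that always skips. As long as $\tau$ has played only $x^0$ and $x^1$, its views and previews do not depend on the agent's choices between $\mathsf{look}$ and $\mathsf{skip}$. So against every obedient strategy, $\tau$ plays $\xi$ up to and including the first violation of the protocol, if there is one. If there is, all obedient strategies achieve $\Task$. Otherwise $\xi$ codes an environment of the testing game. Every such environment arises in this way, from a $\tau$ that ignores what it sees.

Against these $\xi$, the signal reveals the environment's bit in the input rounds of label mode. In every other round, the signal is determined by the agent's own move. So the obedient strategies implement exactly the strategies of the testing game, and $\ge$ is inclusion between the sets of tests won. Lemma~\ref{lem:test} gives the first claim. For the second, a frame counter, a buffer for one letter and a DFA for $f^{-1}(1)$ implement $f$. \qed
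\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(b)]
Both lower bounds follow from Lemmas~\ref{lem:label} and~\ref{lem:simulate}.

For membership, we show that $\ge$ is arithmetical. By Corollary~\ref{cor:traces} and Lemma~\ref{lem:automata}, $\sigma'\not\ge\sigma$ iff for some $t_0$ there are compatible traces following $\sigma$ and $\sigma'$ on which $\A_G$ and $\A_B$, respectively, stay in accepting states from round $t_0$ on. By K\"onig's lemma, for fixed $t_0$ this holds iff such pairs of finite traces exist for every length. For a given length, this is decidable relative to $\sigma$ and $\sigma'$. Hence $\exists\sigma\,\forall\sigma'\,\lnot(\sigma'>\sigma)$ is a $\Sigma^1_2$ statement. \qed
\end{proof}

\section{Lower Bounds, Hiding Sensors}\label{sec:lower}

The 2EXPTIME lower bound holds already under perfect information~\cite{DV15,Source}. For the others we use nested counters in the style of Stockmeyer~\cite{Sto74}. That quantifying over prefixes can cost an exponential was observed for model checking in~\cite{BLTVW23}. The new ingredient is that a legal environment can be made to \emph{certify} that two counters are equal. If they differed, some behaviour of the agent that the environment cannot see would violate $\Env$.

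\paragraph{Encoding computations.}
Let $m\in\{2,3,4\}$, $N_1=2^n$ and $N_{i+1}=2^{N_i}$. By~\cite{CKS81}, some $(m+1)$EXPTIME-complete language is decided by a fixed alternating machine $M$ that always halts and uses at most $N_m$ cells, with $n$ polynomial in the input length. Each step is determined by an existential and a universal \emph{choice bit}. We let halting configurations repeat forever.

A \emph{0-block} is a position. For $1\le i\le m$, the positions are partitioned into \emph{$i$-blocks}, each made of $N_i$ consecutive $(i-1)$-blocks. For $i<m$, the \emph{index} of an $i$-block is its rank, counted from 0, in its $(i+1)$-block.

The agent has visible variables for an $n$-bit \emph{address}, for \emph{tracks} $1,\dots,m$, and for the existential choice bit. The environment has a visible variable for the universal choice bit. Track $i$ has one \emph{entry} per $(i-1)$-block, at the block's last position. A finite word over these variables is \emph{correct} if, as far as it goes:
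\begin{itemize}
\item the address of each position is its index;
\item for $i<m$, the entries of track $i$ in each $i$-block spell its index in binary, least significant bit first;
\item the entries of track $m$ spell one configuration per $m$-block, starting with the initial one, and each step obeys the choice bits at the end of the previous $m$-block;
\item no entry carries the rejecting state.
\end{itemize}
Thus $M$ accepts iff the agent can keep the word correct forever. In that case it eventually writes an accepting entry.

A 1-block ends where the address is all ones. An $(i+1)$-block ends with an $i$-block whose entries on track $i$ are all ones. Formulas refer to blocks through these definitions. If the addresses and the tracks below $i$ are right, this identifies the $j$-blocks for all $j\le i$.

Write $\last(\eta)$ for $\Diamond(\eta\land\lnot\bigcirc\true)$. With $a_1,\dots,a_n$ the address bits, the formula $\same=\bigwedge_k(a_k\leftrightarrow\last(a_k))$ holds at the positions whose address equals that of the last position. Comparison with a uniquely marked later position is similar. The address counter and the initial configuration have the usual polynomial-size \LTLf descriptions. Every other condition below is a \emph{fixed} first-order condition over polynomial-size \LTLf formulas such as these. We translate it once by Theorem~\ref{thm:ltlf} and substitute those formulas. So all reductions take polynomial time.

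\paragraph{Errors.}
A \emph{candidate of level $i$} in a finite word is a pair $(P,Q)$ of $(i-1)$-blocks, where $Q$ ends at the last position and $P$ lies in the preceding $i$-block. If $P$ and $Q$ have the same index, then $P$ prescribes the entry of $Q$ on track $i$. For $i<m$, this is the entry of $P$, flipped iff all earlier entries in the $i$-block of $P$ are 1. For $i=m$, it is determined by the entries of $P$ and its neighbours and by the choice bits. We apply this first-order rule to every candidate, whatever its indices, and call the candidate \emph{suspicious} if the entry of $Q$ differs from the prescribed one.

Let $\loc$ be a formula saying that the addresses are right, that each track $i$ is right within the first $i$-block, that no entry is rejecting, and that no candidate of level 1 with equal addresses is suspicious. From now on, candidates have level at least 2. The following facts are immediate; for the second, consider the lowest track that is wrong.
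\begin{enumerate}
\item[(E1)] A correct word satisfies $\loc$, and each of its suspicious candidates has two different indices.
\item[(E2)] Let $w$ be incorrect, with all proper prefixes correct. Then $w$ violates $\loc$, or for some $i$ the addresses and the tracks below $i$ are right and $w$ has a suspicious candidate of level $i$ with equal indices.
\end{enumerate}
None of these notions depends on the choice bits at the last position.

\paragraph{Claims and defences.}
Give the agent variables $H_0,H_1,H_2$, hidden from the environment. Give the environment variables $Z_1,Z_2$, hidden from the agent. We say that $Z$ \emph{marks} blocks $(P,Q)$ if $P$ precedes $Q$, $Z_1$ holds exactly on $P$, and $Z_2$ holds exactly on $Q$. The same terminology applies to other pairs of variables.

The environment also has variables with which it can announce $\mathsf{claim}$, $\mathsf{yes}$, $\mathsf{no}$ or $\mathsf{wait}$. They are hidden from the agent unless stated otherwise. Its first announcement is the \emph{verdict}. Let $\clm$ say that the verdict is given at the last position and is $\mathsf{claim}$. Let $\mathit{oth}$ say that it is given there and is something else. With $b_1$ the variable of track 1, let
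\[
\chi=\last(H_2)\to\Box\big((H_1\land\same)\to(b_1\leftrightarrow\last(b_1))\big).
\]
If $(H_1,H_2)$ marks two 1-blocks, then all prefixes satisfy $\chi$ iff the two blocks agree on track 1. For a formula $\psi$ over the variables of the encoding, $Z$ and $H$, define
\[
\Env_\forall=\forall\,\lnot(\clm\land\psi),\qquad
\Env_\exists=\exists\,\big(\lnot\chi\lor\mathit{oth}\lor(\clm\land\lnot\psi)\big).
\]
Let $w$ be a finite word of the encoding and $z$ a valuation of $Z$ along it. A \emph{defence} for $(w,z)$ is a valuation of $H$ along $w$ that makes $\psi$ true. For $\Env_\exists$, it must also make $\chi$ true on all prefixes.

The \emph{script} for $(w,z)$ and a verdict is the following environment strategy. It plays its part of $(w,z)$ and gives that verdict in the last round of $w$. If a visible move of the agent departs from $w$, it gives the verdict $\mathsf{no}$ at once instead.

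\begin{lemma}\label{lem:claims}
Under either specification, a legal strategy never makes a claim that has a defence. A script is legal if its verdict is not $\mathsf{claim}$ or if $(w,z)$ has no defence.
\end{lemma}
\begin{proof}
Suppose $\tau$ claims at the end of $(w,z)$, and there is a defence. Replace the values of $H$ by this defence, and make $H$ false afterwards. The new trace still follows $\tau$, and it violates the specification. For $\Env_\exists$, note that $\chi$ holds whenever $H_2$ is false at the last position.

Conversely, a script gives a verdict on every trace. A verdict other than $\mathsf{claim}$ satisfies both specifications. So does a claim without a defence, whatever the values of $H$. \qed
\end{proof}

In particular, legal strategies exist. Let $\diff$ say that $Z$ marks two $j$-blocks $(P,Q)$, with $j<m$, and that one of the following holds:
\begin{itemize}
\item $j=0$, and their addresses differ;
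\item $j=1$, $H_0$ holds at exactly one position, this position is in $Q$, and a position of $P$ with the same address has a different value of $b_1$;
\item $j=2$, and $(H_1,H_2)$ marks a 1-block of $P$ and a 1-block of $Q$ with different entries on track 2.
\end{itemize}
Two indices differ iff they differ in a bit of the same rank. Together with the property of $\chi$, this gives:
\begin{enumerate}
\item[(D)] Suppose $Z$ marks two $j$-blocks, and the addresses and the tracks up to $j$ are right. Let $j\le1$ for $\Env_\forall$, and $j\le2$ for $\Env_\exists$. Then for $\psi=\diff$ a defence exists iff the two blocks have different indices.
\end{enumerate}

\begin{proof}[of the lower bounds in Theorem~\ref{thm:enforce}]
In each case we choose $\psi$ so that the following holds.
\begin{enumerate}
\item[$(*)$] If $w$ is correct, then $(w,z)$ has a defence for every $z$. If $w$ is incorrect with all proper prefixes correct, then $(w,z)$ has no defence for some $z$.
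\end{enumerate}
For a partially informed agent, take $m=2$ with $\Env_\forall$, or $m=3$ with $\Env_\exists$. Let $\psi$ say that $\loc$ holds and that, if $Z$ marks a suspicious candidate, then $\diff$ holds. Now $(*)$ follows from (E1), (E2) and (D).

For a fully informed agent, take $m=2$ with $\Env_\exists$. Drop $Z$ and make the announcements visible. Let $\psi$ say that $\loc$ holds and that, if there is a candidate, then $(H_1,H_2)$ marks a candidate that is not suspicious. When $\loc$ holds on a word as in $(*)$, $\chi$ forces the marked candidate to be the unique one with equal indices. So $(*)$ follows from (E1) and (E2).

Let $\Task$ be $\forall\lnot\clm$, or $\exists\eta$, or their conjunction. Here $\eta$ says that the last position has an accepting entry and that no claim has been made.

If $M$ accepts, the agent keeps the word correct. By $(*)$ and Lemma~\ref{lem:claims}, no legal strategy claims, so all three tasks are achieved.

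If $M$ rejects, fix any $\sigma$. Let the environment play the choice bits of a winning strategy of the universal player, without announcements. The resulting word has a shortest incorrect prefix $w$, and no proper prefix of $w$ has an accepting entry. Take $z$ from $(*)$. The script for $(w,z)$ and $\mathsf{claim}$ is legal. As $\sigma$ does not see $Z$, it produces $w$ against this script, and all three tasks fail.

This proves $(m+1)$EXPTIME-hardness. For the form $\exists\varphi_1\land\forall\varphi_2$ of $\Env$, take $\varphi_2=\true$. \qed
\end{proof}

\paragraph{One more exponential for best-effort.}
We now let a competing strategy point out errors, and let the environment certify that it has pointed wrongly.

\begin{proof}[of the lower bound in Theorem~\ref{thm:main}(a)]
Take $m=4$ and $\Env_\exists$ with $\psi=\diff$. Give the agent further hidden variables $C_1,C_2,\mathit{com},\mathit{bell}$. The agent \emph{commits} in the first round in which $\mathit{com}$ holds, provided that the prefix ending there violates $\loc$ or has a suspicious candidate marked by $C$. To evaluate a formula on that prefix, replace $\bigcirc\eta$ by $\lnot\mathit{com}\land\bigcirc\eta$ and $\eta\,\mathcal U\,\eta'$ by $(\eta\land\lnot\mathit{com})\,\mathcal U\,\eta'$ throughout.

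A \emph{splitting pair} for two $j$-blocks consists of one $(j-1)$-block in each, with different entries on track $j$. The task requires a verdict, say in round $t$, and depends on it as follows.
\begin{itemize}
\item After $\mathsf{yes}$ the task is achieved, and after $\mathsf{no}$ it is not.
\item After $\mathsf{wait}$ it is achieved iff the agent commits, $\mathit{bell}$ holds in some later round, and the first such round is at least $t$.
\item After $\mathsf{claim}$ it is achieved unless the agent commits in round $t$ and, in the prefix ending there, $\loc$ holds and $Z$ marks a splitting pair for the candidate marked by $C$.
\end{itemize}
This is a property $\exists\varphi$ with $\varphi$ of polynomial size. The agent sees only the universal choice bits. If two strategies make the same visible moves on all sequences of choice bits, then every $\tau$ makes the same moves against both. We show that $\sigma$ is best-effort iff it never commits and always keeps the word correct. Such a $\sigma$ exists iff $M$ accepts.

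\emph{Case 1: $\sigma$ commits on some sequence of choice bits.} We change only $\mathit{bell}$. Suppose that on some sequence $\sigma$ rings the bell after committing, first in round $s$. Let $\sigma'$ ring, on every sequence, exactly one round after the first ring of $\sigma$ that follows a commitment. Then $\sigma'\ge\sigma$, and a script with $\mathsf{wait}$ in round $s+1$ separates them. If instead $\sigma$ never rings after committing, let $\sigma'$ ring right after each commitment. Then $\sigma'\ge\sigma$, and a script with $\mathsf{wait}$ in the round of a commitment separates them. In both cases $\sigma'>\sigma$.

\emph{Case 2: $\sigma$ never commits, and produces an incorrect word.} Let $w$ be a shortest such word. Let $\sigma'$ make the same visible moves as $\sigma$. If $w$ satisfies $\loc$, it marks with $C$ the candidate given by (E2). It sets $\mathit{com}$ only in the last round of $w$, and only if the earlier choice bits were those of $w$. It rings in the next round.

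A claim can defeat $\sigma'$ only if $Z$ marks a splitting pair for that candidate. The blocks of the candidate have equal indices, so the blocks of a splitting pair have different indices. By (D), such a claim has a defence, and no legal strategy makes it. Hence $\sigma'\ge\sigma$. The script for $w$ with $\mathsf{wait}$ shows that $\sigma'>\sigma$.

\emph{Case 3: $\sigma$ never commits, and keeps the word correct.} Let $\sigma'\ge\sigma$. The two strategies make the same visible moves. Otherwise, take the word of $\sigma$ up to and including a first difference. Against its script with $\mathsf{yes}$, $\sigma$ succeeds and $\sigma'$ fails.

Suppose $\sigma'$ commits at the end of a word $w$. As $w$ is correct, $C$ marks a suspicious candidate, whose indices differ by (E1). So the candidate has a splitting pair with equal indices. These are $j$-blocks with $j\le m-2=2$. Let $z$ mark them. By (D) and Lemma~\ref{lem:claims}, the script for $(w,z)$ and $\mathsf{claim}$ is legal. Against it, $\sigma$ succeeds and $\sigma'$ fails, a contradiction. So $\sigma'$ never commits, and it succeeds against exactly the same strategies as $\sigma$. Thus $\sigma$ is best-effort. \qed
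\end{proof}

Together with Theorem~\ref{thm:best}, this completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

We have determined the complexity of \LTLf synthesis under reachability and safety specifications of a partially informed environment, for deterministic strategies and memoryless sensors. Cases that are all 2EXPTIME-complete under perfect information spread over three exponential levels. For best-effort synthesis, decidability depends on one local condition, namely whether the agent can change what it learns without being noticed.

One question left open concerns safety tasks in the presence of a covert probe. Best-effort strategies then exist by Remark~\ref{rem:safety}, but we do not know whether a finite-state one always does. It would also be of interest to extend the dichotomy to sensors with internal state, where a probe may be available only finitely often, and to randomized strategies.

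\end{document}
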